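\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\Pb}{\overline{\Pr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sect}[1]{\par\vspace{.25in}\noindent\textbf{#1}\par\nopagebreak\medskip\noindent\ignorespaces}
\newcommand{\subs}[1]{\par\vspace{.2in}\noindent\textsf{#1}\par\nopagebreak\medskip\noindent\ignorespaces}
\newcommand{\stm}[1]{\par\medskip\emph{#1}\ }
\newcommand{\asm}[1]{\par\medskip\noindent{\bf Assumption #1.}\quad}

\begin{document}

\begin{center}
{\Large The Accuracy of Change Point Estimates When the Segmentation\\[4pt] Is Chosen by the Residual Sum of Squares}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

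\noindent{\bf Abstract} Several fast change point methods cut the data into segments of a common length $m$ and look for changes at the cut points. Shi, Wu and Jin (2011) proposed to try several segmentations and keep the one with the smallest residual sum of squares. In this article we determine what this rule achieves for the SCAD and MCP estimators when the locations of the $K$ changes have a density. A fixed segmentation has an error of order $m$. If $m$ is selected from $(M,2M]$, where $M\leqslant\sqrt n/2$, the error has exact order $M^{1-1/K}$ for $K\geqslant2$. For $K=1$ it has exact order $(\log M)^{0.086\ldots}(\log\log M)^{3/2}$, where the exponent is that of the multiplication table problem. Limit distributions are obtained for $M=n^{o(1)}$. With few segments, the rule lowers the number needed for oracle normality of the regression coefficients from $n^{1/2}$ to $n^{K/(2K+2)}$, and this threshold is sharp. The proofs rest on a short interval form of Ford's theorem on integers with a divisor in $(M,2M]$. It also gives the optimal length for which almost all short intervals contain a product of two comparable factors.

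\sect{1. Introduction}
A convenient way to find change points in a long data sequence is to cut it into segments and to allow the parameters to change only at the cut points. Detection then becomes a variable selection problem of moderate size. The price is that a true change point is rarely a cut point, so the result depends on how the sequence was cut.

Consider a linear model with $K\geqslant1$ change points $0=a_0<a_1<\cdots<a_K<a_{K+1}=n$:
\begin{equation}
y_i=x_i^T\beta_k+\varepsilon_i,\qquad a_k<i\leqslant a_{k+1},\quad k=0,\ldots,K.\label{model}
\end{equation}
The number $K$ and the $q$-dimensional vectors $\beta_k$ are unknown and do not depend on $n$, and $\delta_k=\beta_k-\beta_{k-1}\neq0$. Write $a=(a_1,\ldots,a_K)$.

Shi, Wu and Jin (2011) divided the data into $p+1$ segments of length about $m=n/(p+1)$. They selected cut points by the adaptive LASSO, the SCAD (Fan and Li (2001)) or the MCP (Zhang (2010)), and gave an oracle limit theorem for the adaptive LASSO under the condition $m=o(\sqrt n)$. Segment based first stages were developed further by Jin, Shi and Wu (2013), Jin, Wu and Shi (2016), Li and Jin (2018), Safikhani, Bai and Michailidis (2022) and Li, Wang and Rinaldo (2023), among others. In this theory the segmentation is prescribed. The first stage error is then at best of order $m$, and a second stage is used to reduce it.

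In practice the segmentation is not prescribed. Shi, Wu and Jin (2011, Subsection 4.3) recommend the value of $p$ that minimizes the residual sum of squares (RSS) over a candidate set, and their second data example uses this rule with no second stage. We ask what the rule selects and how accurate the resulting estimates are. We know of no earlier study of this question.

It turns out that the rule solves a problem of simultaneous Diophantine approximation: it looks for an $m$ that nearly divides each of $n-a_1,\ldots,n-a_K$. For one change point, the error is governed by the distance from $n-a_1$ to the integers having a divisor in $(M,2M]$. Ford (2008a) proved that their density has order $1/\Lambda(M)$, where
\[
\Lambda(y)=(\log y)^{\delta_*}(\log\log y)^{3/2},\qquad
\delta_*=1-\frac{1+\log\log2}{\log2}=0.08607\ldots.
\]
A density gives only a lower bound for the typical distance, since the integers could come in clusters. The closest upper bound known to us is that of Chan (2014): almost all intervals $[x,x+(\log x)^{5+\epsilon}]$ contain a product of two integers from $[\sqrt x/2,2\sqrt x]$. Very short intervals have also been treated for integers with a given number of prime factors (Goudout (2017)), for multiplicative sets (Matom\"aki and Radziwi\l\l\ (2020)) and for almost primes (Matom\"aki (2022)), but our set is of none of these kinds. We prove that the typical distance has order $\Lambda(M)$ for all $M\leqslant\sqrt n$, and that the set is locally Poisson when $M=n^{o(1)}$. In particular Chan's length is reduced to the best possible one. For $K\geqslant2$ the corresponding set consists of integer vectors with a large common divisor. Martineau (2022) described common divisors in windows of bounded size, whereas growing windows are needed here.

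Section 2 defines the estimator and states the results. Section 3 draws from them an algorithm that uses few segments, and Section 4 concludes. All proofs are in the appendix.

In what follows $I(\cdot)$ is an indicator, $|\cdot|$ and $\|\cdot\|$ are the $L_1$ and $L_2$ norms, and $u_+=\max(u,0)$. We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if $f\ll g\ll f$. The relation $U_n\asymp_p c_n$ means that both $U_n/c_n$ and $c_n/U_n$ are $O_p(1)$. A box is a product of bounded intervals of positive length. We put $\Lambda(y)=\Lambda(3)$ for $y<3$.

\sect{2. Segmentation and Change Point Estimation}
For a positive integer $p$ let $m_p=\lfloor n/(p+1)\rfloor$, and let $G_p$ be the set of cut points $t_r=n-(p-r+1)m_p$, $r=1,\ldots,p$. The first segment has length between $m_p$ and $m_p+p$, and the others have length $m_p$. As in Shi, Wu and Jin (2011, Subsection 2.2.2), let $(\hat\beta,\hat d_1,\ldots,\hat d_p)$ be a global minimizer of
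\begin{equation}
\sum_{i=1}^n\Big(y_i-x_i^T\Big[\beta+\sum_{r=1}^pd_rI(i>t_r)\Big]\Big)^2+n\sum_{r=1}^p\pen(|d_r|).\label{crit}
\end{equation}
Here $\pen(0)=0$, and $\pen'(u)$ equals $\min\{\lambda,(\gamma\lambda-u)_+/(\gamma-1)\}$ for the SCAD and $(\lambda-u/\gamma)_+$ for the MCP, with $\gamma>2$ fixed. Let $RSS(p)$ be the first sum in (\ref{crit}) at the minimizer, and let
\[
\hat p=\arg\min_{p\in\B}RSS(p),
\]
with ties broken arbitrarily. In the fit with $p=\hat p$, let $\hat a$ be the vector of those $t_r$ for which $\hat d_r\ne0$, and let $\hat\beta_0,\hat\beta_1,\ldots$ be the fitted coefficient vectors of the successive regimes. We consider two kinds of candidate set.
\begin{itemize}
\item[] \emph{Short segments:} $\B=\{p:M<m_p\leqslant2M\}$, where $M\to\infty$ and $M\leqslant\sqrt n/2$. Every integer $m\in(M,2M]$ occurs, namely for $p+1=\lfloor n/m\rfloor$.
\item[] \emph{Long segments:} $\B=\{p:P<p+1\leqslant2P\}$, where $P$ is an integer, $P\to\infty$ and $P=o(\sqrt n)$. In this case put $M=n/(4P)$.
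\end{itemize}
In both cases $M<m_p\leqslant4M$ on $\B$ for large $n$. We make four assumptions.

\asm{C1} The $x_i$ are nonrandom, and $(t-s)^{-1}\sum_{s<i\leqslant t}x_ix_i^T\to W>0$ as $t-s\to\infty$, uniformly in $s$.

\asm{C2} The $\varepsilon_i$ are i.i.d.\ with mean $0$ and finite variance $\sigma^2$.

\asm{C3} $a_k=\lfloor n\tau_k\rfloor$, where $\tau=(\tau_1,\ldots,\tau_K)$ is independent of the errors and has a density on $\{0<\tau_1<\cdots<\tau_K<1\}$.

\asm{C4} $\lambda\to0$ and $\lambda^2\min(M,n/M)\to\infty$.

\stm{Remark 1.} Assumptions C1--C2 are those of Shi, Wu and Jin (2011), and C1 implies that the $x_i$ are bounded. Some condition like C3 is needed for an exact order, because particular change points may happen to be cut points. None of our rates or limit laws depends on the density. Assumption C4 says that $M+n/M=o(n\lambda^2)$, so that neither a misplaced cut nor an outlier can pay for an extra change point. It requires a larger $\lambda$ than the one in their simulations.

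\subs{2.1. Reduction to a nearest point problem}
For an increasing integer vector $t=(t_1,\ldots,t_K)$, let $S(t)$ and $\hat\beta_k(t)$ be the residual sum of squares and the coefficients of the least squares fit with changes at $t$. Let $\G$ be the set of such vectors whose coordinates all lie in one $G_p$ with $p\in\B$. For $u\in\mathbb R^K$ define
\[
\rho_k=\delta_k^TW\delta_k,\qquad D(u)=\sum_{k=1}^K\rho_k|u_k|,\qquad
B_k(u)=(u_{k+1})_+\delta_{k+1}-(-u_k)_+\delta_k\quad(0\leqslant k\leqslant K),
\]
where the terms involving $u_0$ or $u_{K+1}$ are zero.

\stm{Lemma 1.} Under Assumptions C1--C4, with probability tending to one, $\hat a$ has exactly $K$ coordinates, $|\hat a-a|\leqslant n\lambda^2$, $\hat a$ minimizes $S$ over $\G$, and $\hat\beta_k=\hat\beta_k(\hat a)$ for all $k$.

\stm{Lemma 2.} Under Assumptions C1--C4, for each $\kappa>0$ and uniformly in $|t-a|\leqslant n\lambda^2$,
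\begin{gather}
\Big|S(t)-\sum_{i=1}^n\varepsilon_i^2-D(t-a)\Big|\leqslant\kappa|t-a|+O_p(1),\label{S}\\
(a_{k+1}-a_k)(\hat\beta_k(t)-\beta_k)=W^{-1}\!\!\sum_{a_k<i\leqslant a_{k+1}}\!\!x_i\varepsilon_i+B_k(t-a)+o_p(\sqrt n+|t-a|).\label{beta}
\end{gather}

Lemma 2 is a least squares expansion of a standard kind (see Bai and Perron (1998)). Together the lemmas say that $\hat a$ is essentially the point of $\G$ nearest to $a$ in the norm $D$. It remains to understand $\G$.

\subs{2.2. The cut points of all short segmentations}
Put
\[
\A=\bigcup_{M<m\leqslant2M}m\Z^K,
\]
and define $H$ by letting $H^{-K}$ be the density of this periodic set. Then
\begin{equation}
H\asymp\Lambda(M)\quad\mbox{if }K=1,\qquad H\asymp M^{1-1/K}\quad\mbox{if }K\geqslant2.\label{H}
\end{equation}
The first relation is Ford's theorem. The second holds because the density lies between $\sum m^{-K}/\zeta(K)$ and $\sum m^{-K}$, the sums being over $M<m\leqslant2M$.

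\stm{Theorem 1.} Let $R$ be a closed box in $(0,1]^K$, and let $N$ be uniform on the integer points of $nR$. Let $M\to\infty$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $M\leqslant\sqrt n$, then for every sequence $\psi\to\infty$,
\begin{align*}
&\Pr(N+h\in\A\mbox{ for some }h\in[0,\psi H]^K)\to1,\\
&\Pr(N+h\in\A\mbox{ for some }|h|\leqslant H/\psi)\to0.
\end{align*}
\item[(b)] If $\log M=o(\log n)$, then $\{h/H:N+h\in\A\}$ converges in distribution to the Poisson process of unit intensity on $\mathbb R^K$.
\end{enumerate}

\stm{Corollary 1.} If $\psi(X)\to\infty$, then for all but $o(X)$ integers $x\in[X,2X]$ the interval $[x,x+\psi(X)\Lambda(X)]$ contains a product of two integers from $[\sqrt x/2,2\sqrt x]$. If $\psi(X)\to0$, it contains such a product for only $o(X)$ of these $x$.

\stm{Remark 2.} For $K=1$ we use the construction in Ford's lower bound (Ford (2008b)). Second moments of sieve weights in very short intervals go back to Friedlander (see Friedlander and Iwaniec (2010, Section 6.10)), and Matom\"aki (2022) combined them with bounds for Kloosterman sums. We use Ramanujan sums in the manner of Montgomery and Vaughan (1986), and factorial moments in the manner of Gallagher (1976). The additional observation is that the Ramanujan coefficients of $\A$ are controlled by the densities of the same set at the scales $M/d$. Hence no asymptotic formula for the density is needed.

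\subs{2.3. Estimation with short segments}
The following theorem answers our question in the range of segment lengths for which the method was proposed.

\stm{Theorem 2.} Suppose that Assumptions C1--C4 hold and that the segments are short.
\begin{enumerate}
\item[(a)] We have
\[
|\hat a-a|\asymp_p\begin{cases}(\log M)^{\delta_*}(\log\log M)^{3/2},&K=1,\\ M^{1-1/K},&K\geqslant2.\end{cases}
\]
The lower bound holds for every estimator with values in $\G$.
\item[(b)] If $\log M=o(\log n)$, then with probability tending to one $\hat a$ is the unique minimizer of $D(t-a)$ over $t\in\G$. Moreover $(\hat a-a)/H$ converges in distribution to the law with density
\[
\exp\Big\{-\frac{(2D(u))^K}{K!\,\rho_1\cdots\rho_K}\Big\},\qquad u\in\mathbb R^K.
\]
For $K=1$ this is the Laplace density $e^{-2|u|}$.
\end{enumerate}

\stm{Remark 3.} By (a), no other way of choosing one segmentation from $\B$ has a better rate. By (b), the selected cut points are asymptotically determined by the change points and the $\rho_k$, and not by the noise. Since $\Lambda$ grows very slowly, for $K=1$ the $O_p(1)$ term in (\ref{S}) will still matter at practical sample sizes.

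\subs{2.4. Estimation with long segments}
We say that the oracle property holds if the vectors $\sqrt{a_{k+1}-a_k}\,(\hat\beta_k-\beta_k)$, $k=0,\ldots,K$, converge jointly in distribution to independent $N(0,\sigma^2W^{-1})$ vectors. This is the limit obtained when $a$ is known.

\stm{Theorem 3.} Suppose that Assumptions C1--C4 hold and that the segments are long.
\begin{enumerate}
\item[(a)] $|\hat a-a|=O_p(nP^{-1-1/K}+P)$. If $P=O(n^{K/(2K+1)})$, then $|\hat a-a|\asymp_pnP^{-1-1/K}$.
\item[(b)] If $P/n^{K/(2K+2)}\to\infty$, the oracle property holds.
\item[(c)] If $P/n^{K/(2K+2)}\to0$, then $\max_k\|\hat\beta_k-\beta_k\|\asymp_pP^{-1-1/K}$, so the estimator is not $\sqrt n$-consistent.
\end{enumerate}

\stm{Remark 4.} For short segments the oracle property always holds, by Theorem 2 and the proof of (b). For a single prescribed $p$ the error has order $n/p$, and the proof of (c) shows that the oracle property fails if $p=o(\sqrt n)$. Thus the threshold $\sqrt n$ is real for a fixed segmentation, and it is the selection of $p$ that lowers it. For one change point the new threshold is $n^{1/4}$.

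\sect{3. A detection algorithm with few segments}
Suppose that an upper bound $K_U$ for $K$ is known. Theorem 3 justifies the following algorithm.

\smallskip\noindent\emph{Step 1.} Choose $\alpha$ with $K_U/(2K_U+2)<\alpha<1/2$. Set $P=\lfloor n^\alpha\rfloor$ and $\lambda=P^{-1/4}$. Compute the cumulative sums of $x_ix_i^T$, $x_iy_i$ and $y_i^2$.

\smallskip\noindent\emph{Step 2.} For each $p$ with $P<p+1\leqslant2P$, minimize (\ref{crit}) and record $RSS(p)$.

\smallskip\noindent\emph{Step 3.} Report the fit with the smallest $RSS(p)$.

\stm{Remark 5.} Under Assumptions C1--C3 this fit has the right number of change points with probability tending to one, and it has the oracle property without any refinement. Step 2 reads only $O(P^2)=o(n)$ of the cumulative sums. We make no claim about the time needed for the nonconvex minimization.

\sect{4. Conclusion}
Choosing the segmentation by the residual sum of squares is itself a way of estimating the change points. It divides the error by the $K$th root of the number of candidate lengths, except for one change point and short segments. In that case the candidates share many cut points, and the multiplication table constant determines the rate. A local least squares refinement can still improve the locations to $O_p(1)$; our results describe what is gained before it.

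Two questions are left open. We have not obtained a limit law when $M$ is a fixed power of $n$, and we have not determined the exact order when $P$ lies between $n^{K/(2K+1)}$ and $\sqrt n$. The results concern global minimizers of the SCAD and MCP criteria and do not cover the adaptive LASSO.

\sect{Appendix}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}%
It suffices to prove Lemmas 1--2 for each fixed $\tau$. In Theorems 2--3 we may take $\tau$ uniform on a closed box inside the open simplex, because finite mixtures of such laws approximate any density in total variation.

\subs{A.1. Proof of Lemma 1}
All bounds are uniform in $p\in\B$. Let $\hat f_i$ be the fitted coefficient vector at time $i$. Let $f_i^\circ$ be the true one after each $a_k$ has been moved to a nearest point $a_k^\circ$ of $G_p$. Put
\[
\Delta_i=\hat f_i-f_i^\circ,\qquad Q=\sum_i(x_i^T\Delta_i)^2,\qquad e_i=y_i-x_i^Tf_i^\circ.
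\]
Since $\Delta$ is constant on segments, C1 gives $Q\asymp\sum_i\|\Delta_i\|^2$. Let $\Pi$ be the projection onto the column space of the design in (\ref{crit}).

By C1, $\|\Pi\varepsilon\|^2\ll M^{-1}\sum_J\|\sum_{i\in J}x_i\varepsilon_i\|^2$, where $J$ runs over the segments. The first segment contributes $O_p(n/M)$ by Doob's inequality. Any other segment has its left end in some $[jM,(j+1)M)$, with distinct $j$ for distinct segments. So these segments contribute at most
\[
M^{-1}\sum_{0\leqslant j\leqslant n/M}\ \max_{J\subset(jM,(j+5)M]}\Big\|\sum_{i\in J}x_i\varepsilon_i\Big\|^2,
\]
the maximum being over intervals. This bound is free of $p$ and has mean $O(n/M)$. As $\|e-\varepsilon\|^2=O(M)$, Assumption C4 gives $\|\Pi e\|^2=o_p(n\lambda^2)$.

Let $\pen_\infty=\pen(\gamma\lambda)\asymp\lambda^2$ be the maximum of the penalty, and put $u_r=\min\{1,|\hat d_r|/(\gamma\lambda)\}$. By concavity $\pen(|\hat d_r|)\geqslant u_r\pen_\infty$. Compare the criterion at $\hat f$ and at $f^\circ$, and use $2\|\Pi e\|\sqrt Q\leqslant Q/2+2\|\Pi e\|^2$. This yields
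\begin{equation}
\tfrac12Q+n\,\pen_\infty\sum_ru_r\leqslant(K+o_p(1))\,n\,\pen_\infty.\label{basic}
\end{equation}
The remaining statements hold with probability tending to one. By (\ref{basic}), $Q=O(n\lambda^2)$, so the $k$th regime of $f^\circ$ contains an index $i_k$ with $\|\Delta_{i_k}\|=O(\lambda)$. The jumps of $\hat f$ between $i_{k-1}$ and $i_k$ therefore add up to $\delta_k+o(1)$. The jumps with $u_r<1$ have total size at most $(K+1)\gamma\lambda\to0$. Hence each of these $K$ ranges contains a jump with $u_r=1$. Returning to (\ref{basic}), we get $Q=o_p(n\lambda^2)$, and the other $u_r$ have sum $o_p(1)$.

Suppose that one of these other $\hat d_r$ has a nonzero $j$th coordinate. Then $|\hat d_r|\leqslant\lambda/2$, and the first order condition gives
\[
\frac{n\lambda}2\leqslant n\,\pen'(|\hat d_r|)=2\Big|\sum_{i>t_r}x_{ij}(e_i-x_i^T\Delta_i)\Big|\ll\sqrt n\,(\|\Pi e\|+\sqrt Q)=o_p(n\lambda),
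\]
a contradiction. So $\hat f$ has exactly $K$ jumps and its penalty term is $Kn\,\pen_\infty$. No fit with $K$ jumps has a larger penalty. Hence $\hat f$ has the least residual sum of squares among fits with $K$ jumps in $G_p$.

Finally, let $L=\lfloor n\lambda^2/(2K)\rfloor$. If $\hat f$ were constant on $(a_k^\circ-L,a_k^\circ+L]$, then $\sum\|\Delta_i\|^2\geqslant L\|\delta_k\|^2/2$, contrary to $Q=o_p(n\lambda^2)$. So the vector of jump locations is within $n\lambda^2$ of $a$. Minimizing over $p$ completes the proof.

\subs{A.2. Proof of Lemma 2}
Put $t_0=0$, $t_{K+1}=n$ and $e_i=y_i-x_i^T\beta_k$ for $t_k<i\leqslant t_{k+1}$. Then $e_i=\varepsilon_i+x_i^T\delta_k$ for $a_k<i\leqslant t_k$, $e_i=\varepsilon_i-x_i^T\delta_k$ for $t_k<i\leqslant a_k$, and $e_i=\varepsilon_i$ elsewhere. By C1 and the H\'ajek--R\'enyi inequality, for each $\kappa>0$,
\[
\Big|\sum e_i^2-\sum\varepsilon_i^2-D(t-a)\Big|\leqslant\kappa|t-a|+O_p(1)
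\]
uniformly in $t$. Let $C_k=\sum x_ix_i^T$ and $v_k=\sum x_ie_i$, with sums over $t_k<i\leqslant t_{k+1}$. Then
\[
\hat\beta_k(t)-\beta_k=C_k^{-1}v_k,\qquad S(t)=\sum_ie_i^2-\sum_kv_k^TC_k^{-1}v_k.
\]
Since $n\lambda^2=o(n)$, C1 and Kolmogorov's inequality give $C_k=(a_{k+1}-a_k)(W+o(1))$ and
\[
v_k=\sum_{a_k<i\leqslant a_{k+1}}x_i\varepsilon_i+WB_k(t-a)+o_p(\sqrt n+|t-a|).
\]
This proves (\ref{beta}). It also gives $v_k^TC_k^{-1}v_k=O_p(1+\lambda^2|t-a|)$, which proves (\ref{S}).

\subs{A.3. Arithmetic preliminaries}
In A.3--A.6 the letter $p$ denotes a prime, $\sigma_0(d)$ is the number of divisors of $d$, $\mu$ and $\varphi$ are the M\"obius and Euler functions, and $\mathrm e(t)=e^{2\pi it}$. An integer is $z$-smooth if its prime factors are at most $z$, and $s_z(N)$ is the largest $z$-smooth divisor of $N$. We write $\Eb$ and $\Pb$ when the residues of $N$ modulo powers of distinct primes are uniform and independent. For a periodic function, $\Eb$ is the mean over a period. Until A.6 we take $K=1$.

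We use four published results.

\smallskip\noindent(F1) (Ford (2008a).) For $3\leqslant y\leqslant\sqrt x$, the number of positive integers up to $x$ with a divisor in $(y,2y]$ is $\asymp x/\Lambda(y)$.

\smallskip\noindent(F2) (Ford (2008b, Section 2), where this is the main step of the lower bound in (F1).) Let $L(b)$ be the Lebesgue measure of $\bigcup_{d\mid b}[\log(d/2),\log d)$. For large $z$, $\sum_{b\leqslant z}L(b)/b\gg(\log z)^2/\Lambda(z)$.

\smallskip\noindent(F3) (The fundamental lemma of the sieve; Friedlander and Iwaniec (2010, Chapter 6).) Given $r\geqslant1$ and $\kappa>0$ there is a $C_0$ with the following property. For each $z\geqslant2$ there are weights $|\xi_e^\pm|\leqslant1$, supported on squarefree $z$-smooth $e\leqslant z^{C_0}$, such that
\[
\sum_{e\mid N}\xi_e^-\leqslant I(N\mbox{ has no prime factor}\leqslant z)\leqslant\sum_{e\mid N}\xi_e^+,
\]
and $\sum_e\xi_e^\pm g(e)$ lies within the factors $1\pm\kappa$ of $\prod_{p\leqslant z}(1-g(p))$ for every multiplicative $g$ with $0\leqslant g(p)\leqslant\min(r,p-1)/p$.

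\smallskip\noindent(F4) (Duke, Friedlander and Iwaniec (1997).) Let $\alpha$ and $\alpha'$ be complex sequences supported on $[U,2U]$ and $[V,2V]$, let $j\neq0$ be an integer, and let $\bar uu\equiv1\pmod v$. For each $\epsilon>0$,
\[
\sum_{(u,v)=1}\alpha_u\alpha'_v\,\mathrm e(j\bar u/v)\ll_\epsilon\|\alpha\|\,\|\alpha'\|\,(|j|+UV)^{3/8}(U+V)^{11/48+\epsilon}.
\]

\stm{Lemma 3.} For $x\geqslant M^3$ and all $d\geqslant1$,
\begin{equation}
\#\{1\leqslant N\leqslant x:d\mid N,\ N\in\A\}\ll\frac{x\,\sigma_0(d)}{d\,\Lambda(M/d)}\ll\frac{x\,\sigma_0(d)\log2d}{dH}.\label{mult}
\end{equation}
In particular $\Pb(dN\in\A)\ll\sigma_0(d)\log(2d)/H$.

\smallskip\emph{Proof.} If $m\mid dN'$, then $m/(m,d)$ divides $N'$. So $dN'\in\A$ implies that $N'$ has a divisor in $(M/e,2M/e]$ for some $e\mid d$. For $d\leqslant M$ the first bound now follows from (F1), whose upper bound is trivial for $y<3$. For $d>M$ it is trivial. The second bound follows from $\Lambda(M)\ll\Lambda(\sqrt M)$ if $d\leqslant\sqrt M$, and from $\Lambda(M)\ll\log M$ otherwise.

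\stm{Lemma 4.} Let $g(N)=\sum_{\ell\mid N}\alpha_\ell$, where the $\alpha_\ell$ are real and finitely many are nonzero. Suppose that $|\Eb g(dN)|\leqslant C\sigma_0(d)\log2d$ for all $d\geqslant1$. If $h,h'$ range over $T$ consecutive integers, then
\[
\sum_{h\neq h'}\Eb\,g(N+h)g(N+h')=T(T-1)(\Eb g)^2+O(C^2T^{3/2}),
\]
with an absolute implied constant.

\smallskip\emph{Proof.} Let $c_\nu(N)=\sum_{d\mid(\nu,N)}d\,\mu(\nu/d)$ be the Ramanujan sum. Since $I(\ell\mid N)=\ell^{-1}\sum_{\nu\mid\ell}c_\nu(N)$, there is a finite expansion $g=\sum_\nu g_\nu c_\nu$ with $g_1=\Eb g$. We have
\[
\Eb\,c_\nu(N+h)c_{\nu'}(N+h')=I(\nu=\nu')\,c_\nu(h-h').
\]
Hence $\varphi(\nu)g_\nu=\sum_{d\mid\nu}\mu(\nu/d)\Eb g(dN)$, and so $g_\nu\ll C\nu^{-7/8}$. The sum in the lemma equals $\sum_\nu g_\nu^2\sum_{d\mid\nu}\mu(\nu/d)J_d$, where $J_d=d\,\#\{h\neq h':d\mid h-h'\}$. Now
\[
|J_d-T^2|\leqslant\min(T^2,2dT)\leqslant2d^{1/2}T^{3/2}.
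\]
For $\nu>1$ the terms $T^2$ cancel. So these $\nu$ contribute $\ll C^2T^{3/2}\sum_\nu\sigma_0(\nu)\nu^{-5/4}\ll C^2T^{3/2}$.

\stm{Lemma 5.} Let $\chi(N)=\prod_{i=1}^rI(s_z(N+h_i)=b_i)$ be not identically zero. With the weights of (F3), put
\[
\chi^\pm(N)=\prod_{i=1}^rI(b_i\mid N+h_i)\sum_{e\,\mid\,\prod_i((N+h_i)/b_i)}\xi_e^\pm.
\]
Then $\chi^-\leqslant\chi\leqslant\chi^+$ and $|\Eb\chi^\pm-\Eb\chi|\leqslant\kappa\Eb\chi$.

\smallskip\emph{Proof.} The conditions $b_i\mid N+h_i$ define one arithmetic progression. Along it, $\prod_i((N+h_i)/b_i)$ is a product of $r$ linear polynomials with integer coefficients, and $\chi=1$ exactly when this product has no prime factor up to $z$. Since $\chi\not\equiv0$, the product has at most $\min(r,p-1)$ roots modulo each $p\leqslant z$. Apply (F3), with $g(e)$ the proportion of roots modulo $e$.

\medskip
Fix a smooth $\Phi\geqslant0$ with compact support in $(0,2)$ and integral one, which is positive on $R$. Write $E_\Phi g=n^{-1}\sum_N\Phi(N/n)g(N)$. The next lemma is a standard consequence of (F4).

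\stm{Lemma 6.} If $|\alpha_\ell|,|\alpha'_\ell|\leqslant1$ and $1\leqslant|h|\leqslant\log n$, then
\[
\sum_{\ell,\ell'\leqslant n^{0.501}}\alpha_\ell\alpha'_{\ell'}\,(E_\Phi-\Eb)\big[I(\ell\mid N)I(\ell'\mid N+h)\big]\ll n^{-0.008}.
\]

\emph{Proof.} Only pairs for which $g=(\ell,\ell')$ divides $h$ contribute. Write $\ell=gu$ and $\ell'=gv$. The two conditions say that $N\equiv-hu\bar u\pmod{guv}$. By Poisson summation the difference of the two means is
\[
\sum_{j\ne0}\frac1{guv}\hat\Phi\Big(\frac{jn}{guv}\Big)\,\mathrm e\Big(-\frac{j(h/g)\bar u}v\Big).
\]
Fix $g$ and dyadic ranges $U\leqslant u<2U$, $V\leqslant v<2V$. The terms with $|j|>UVn^{\epsilon-1}$ are negligible, by the rapid decay of $\hat\Phi$. For the others $|jh|\leqslant UV$, and we separate $u$ from $v$ by writing
\[
\frac1{guv}\hat\Phi\Big(\frac{jn}{guv}\Big)=\int_0^{2/V}\Phi(vs)\,\frac1{gu}\,\mathrm e\Big(-\frac{jns}{gu}\Big)\,ds.
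\]
By (F4) each $j$ contributes $\ll(UV)^{-1/8}(U+V)^{11/48+\epsilon}$. Summing over $j$, $U$, $V$ and $g$ gives $O(n^{0.501\cdot95/48-1+3\epsilon})$. Since $0.501\cdot95/48<0.9916$, the lemma follows.

\subs{A.4. Proof of Theorem 1(b) for $K=1$}
\emph{Step 1: truncation.} Put $u=(\log n/\log M)^{1/2}$, so that $u\to\infty$ and $M^u=n^{o(1)}$. Let
\[
F(N)=I(N\in\A,\ s_{2M}(N)\leqslant M^u).
\]
For $x\geqslant M^3$, Lemma 3 gives
\[
\sum_{N\leqslant x,\,N\in\A}\log s_{2M}(N)\ll x\sum_{p\leqslant2M}\sum_{j\geqslant1}\frac{(j+1)\log p}{p^j\Lambda(M/p^j)}\ll\frac{x\log M}H.
\]
Indeed, the terms with $j\geqslant2$ contribute $O(x/H)$ by the second bound in (\ref{mult}). Splitting the primes dyadically, the terms with $j=1$ contribute $\ll x\sum_{0\leqslant i\ll\log M}1/\Lambda(2^i)\ll x\log M/\Lambda(M)$, since $\delta_*<1$. By Markov's inequality the truncation removes $O(x/(uH))$ elements of $\A$ up to $x$. Taking $x=2n$ shows that the expected number of points lost from a bounded window tends to zero. Letting $x\to\infty$ shows that $H\Eb F\to1$.

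By the method of factorial moments it now suffices to prove that, for fixed bounded intervals $R_1,\ldots,R_r$ of lengths $|R_i|$,
\begin{equation}
\sum_{\substack{h_i\in HR_i\\ \text{distinct}}}E\prod_{i=1}^rF(N+h_i)\to\prod_{i=1}^r|R_i|.\label{fact}
\end{equation}

\emph{Step 2: passage to $\Eb$.} The function $F$ depends only on $s_{2M}(N)$. So the left side of (\ref{fact}) is a sum of $n^{o(1)}$ terms $E\chi$, with $\chi$ as in Lemma 5, $z=2M$ and $b_i\leqslant M^u$. For fixed $\kappa$, each $\chi^\pm$ is a sum of $n^{o(1)}$ bounded functions of period $n^{o(1)}$. Hence $|E\chi-\Eb\chi|\leqslant\kappa\Eb\chi+n^{-1+o(1)}$. As $\kappa$ is arbitrary, it suffices to prove (\ref{fact}) with $\Eb$ in place of $E$.

\emph{Step 3: large primes.} Let $y=\exp\{(\log H)^2\}$ and $f(N)=\Eb(F\mid s_y(N))$. A prime $p>y$ divides at most one of the $N+h_i$. The joint law of their $p$-adic valuations is therefore within $O_r(p^{-2})$, in total variation, of the product of its marginals. Making this replacement for all $p>y$ gives
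\[
\Eb\prod_iF(N+h_i)=\Eb\prod_if(N+h_i)+O_r(1/y).
\]
Since $H^r/y\to0$, we may replace $F$ by $f$.

\emph{Step 4: small primes.} For $y$-smooth $b$ we have $\Pb(s_y(N)=b)\asymp1/(b\log y)$. On this event Lemma 3 gives $f\ll H^{-1}\sigma_0(b)\log(2b)\log y$. Using $(\log2b)^k\ll_k(\log y)^kb^{1/\log y}$ and an Euler product, we get
\begin{equation}
\Eb f^k\ll_kH^{-k}(\log y)^{O_k(1)}=H^{-k+o(1)}\quad\mbox{for each fixed }k.\label{mom}
\end{equation}
The function $f$ is a finite combination of indicators $I(s_y(N)=b)$, so it has the form required in Lemma 4. If $b=s_y(d)$, then
\[
\Eb f(dN)=\Eb f(bN)=\Eb F(bN)\ll\sigma_0(d)\log(2d)/H.
\]
Put $Y_i=\sum_{h\in HR_i}f(N+h)$. Then $\Eb Y_i\to|R_i|$. By Lemma 4 and (\ref{mom}), the variance of $Y_i$ is $\ll H\Eb f^2+H^{-1/2}\ll H^{-1/2}$. By (\ref{mom}) every fixed moment of $Y_i$ is at most $H^{o(1)}$. The Cauchy--Schwarz inequality now gives $\Eb|Y_i-\Eb Y_i|^r\leqslant H^{-1/4+o(1)}$, and hence $\Eb\prod Y_i\to\prod|R_i|$. The tuples with a repeated $h_i$ contribute $O(H^{r-1}\Eb f^r)=o(1)$ to this mean, by H\"older's inequality. This proves (\ref{fact}).

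\subs{A.5. Proof of Theorem 1(a) for $K=1$}
By (F1), $\Pr(N+h\in\A)\ll1/H$ for $|h|\leqslant H$, which gives the second assertion. For the first, we may pass to a subsequence on which $\log M/\log n\to\theta$. If $\theta=0$, part (b) applies. So let $\theta>0$. We may assume that $T=\lfloor\psi H\rfloor\leqslant\log n$.

\emph{Step 1: a weight supported on $\A$.} Fix $\kappa\in(0,1)$, and take $C_0$ from (F3) with $r=2$. Let $z=n^\eta$, where $\eta=\min\{\theta/4,\ 1/(4000(C_0+1))\}$. For $b\leqslant z$ let $\PP_b$ be the set of primes $p$ such that $M<pd\leqslant2M$ for some $d\mid b$. For large $n$ these primes lie in $(\sqrt M,2M]$ and exceed $z$. Put
\[
\omega_b(N)=\sum_{p\in\PP_b}I(p\mid N),\qquad w(N)=\sum_{b\leqslant z}I(s_z(N)=b)\,\omega_b(N).
\]
If $w(N)>0$ then $N\in\A$, and $w(N)\ll_\theta1$ for $1\leqslant N\leqslant3n$. The set in (F2) is a disjoint union of intervals of length at least $\log2$, so the prime number theorem gives $\sum_{p\in\PP_b}1/p\gg L(b)/\log M$. By (F2),
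\begin{equation}
\bar w:=\Eb w\gg\frac1{\log z\log M}\sum_{b\leqslant z}\frac{L(b)}b\gg\frac\eta H.\label{wbar}
\end{equation}
In particular $T\bar w\to\infty$.

\emph{Step 2: correlations under $\Eb$.} We have $\Eb\omega_b\leqslant\sum_{\sqrt M<p\leqslant2M}1/p\leqslant1$, and therefore $\Eb\omega_b\leqslant2\,\Pb(\omega_b\geqslant1)$. If $d\leqslant\sqrt M$, then $\omega_b(dN)=\omega_b(N)$ is independent of $s_z(dN)$, so $\Eb w(dN)\leqslant2\,\Pb(dN\in\A)$. If $d>\sqrt M$, then $\Eb w(dN)\leqslant1+\#\{p\mid d\}\leqslant\sigma_0(d)$ and $H\ll\log d$. In both cases $\Eb w(dN)\ll\sigma_0(d)\log(2d)/H$. Lemma 4 and (\ref{wbar}) give
\begin{equation}
\sum_{\substack{1\leqslant h,h'\leqslant T\\ h\ne h'}}\Eb\,w(N+h)w(N+h')=(1+o(1))(T\bar w)^2.\label{wcor}
\end{equation}

\emph{Step 3: passage to $E_\Phi$.} Let $1\leqslant|h|\leqslant T$. For $b,b'\leqslant z$ put $\chi=I(s_z(N)=b,\ s_z(N+h)=b')$, and discard the pairs for which $\chi\equiv0$. By Lemma 5,
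\[
w(N)w(N+h)\leqslant\sum_{b,b'}\chi^+(N)\,\omega_b(N)\,\omega_{b'}(N+h).
\]
For squarefree $e$ we have the identity
\[
I(e\mid AA')=\sum_{\mathrm{lcm}(e_1,e_2)=e}\mu(e)\mu(e_1)\mu(e_2)\,I(e_1\mid A)\,I(e_2\mid A').
\]
So the upper bound is a combination, with coefficients bounded by one, of at most $z^{2C_0+2}\leqslant n^{0.001}$ sums
\[
\sum_{p\in\PP_b,\ p'\in\PP_{b'}}I(be_1p\mid N)\,I(b'e_2p'\mid N+h).
\]
The moduli are at most $2Mz^{C_0+1}\leqslant n^{0.501}$, so Lemma 6 applies to each sum. Under $\Eb$, the functions $\chi$ and $\chi^+$ are independent of $\omega_b(N)\omega_{b'}(N+h)$, because their periods are $z$-smooth. Therefore
\begin{equation}
E_\Phi\,w(N)w(N+h)\leqslant(1+\kappa)\,\Eb\,w(N)w(N+h)+O(n^{-0.007}).\label{transfer}
\end{equation}
Similarly, Lemma 5 with one factor and the elementary bound $(E_\Phi-\Eb)I(\ell\mid N)\ll1/n$ give $|E_\Phi w-\bar w|\leqslant\kappa\bar w+O(n^{-0.4})$. Shifting $N$ by at most $T$ changes these $E_\Phi$-means by $O_\theta(T/n)$.

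\emph{Step 4: the second moment.} Let $Z=\sum_{h=1}^Tw(N+h)$. The diagonal terms of $E_\Phi Z^2$ contribute $O_\theta(T\bar w)$, since $w$ is bounded. By (\ref{wcor}), (\ref{transfer}) and the estimate for $E_\Phi w$,
\[
E_\Phi(Z-T\bar w)^2\leqslant(3\kappa+o(1))(T\bar w)^2.
\]
Thus $\Pr(Z=0)\ll E_\Phi I(Z=0)\leqslant3\kappa+o(1)$, with an implied constant that depends only on $R$ and $\Phi$. Letting $\kappa\to0$ completes the proof.

\subs{A.6. Proof of Theorem 1 for $K\geqslant2$}
An integer is said to divide a vector if it divides every coordinate.

\emph{Part (a).} The second assertion follows from $\Pr(N+h\in\A)\ll\sum_{m>M}m^{-K}\ll H^{-K}$. For the first, we may assume that $T=\lfloor\psi H\rfloor\leqslant M$. Let $Z_m$ be the indicator that $m\mid N+h$ for some $h\in\{1,\ldots,T\}^K$, and let $Z=\sum_{M<m\leqslant2M}Z_m$. Then $\Eb Z_m=(T/m)^K$. If $g=(m,m')$, there are $T^2/g+O(T)$ pairs in $\{1,\ldots,T\}$ that are congruent modulo $g$. Hence
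\[
\Eb Z_mZ_{m'}=\Eb Z_m\,\Eb Z_{m'}\,(1+O(g/T))^K.
\]
At most $(2M/g)^2$ pairs $m,m'$ have greatest common divisor $g$, so
\[
\frac{\Eb(Z-\Eb Z)^2}{(\Eb Z)^2}\ll\sum_{g\leqslant2M}\frac1{g^2}\Big(\frac gT+\frac{g^K}{T^K}\Big)\ll\frac{\log M}T+\frac{M^{K-1}}{T^K}\to0.
\]
The function $Z-\Eb Z$ is a trigonometric polynomial. Any two of its frequencies differ modulo one by at least $1/(4M^2)\geqslant1/(4n)$ in some coordinate. Take a Schwartz function $\Psi\geqslant I_{[0,1]}$ whose Fourier transform is supported in $(-1/4,1/4)$. By Poisson summation, distinct frequencies are orthogonal for the weight $\prod_k\Psi(N_k/n)$. So $E(Z-\Eb Z)^2\ll\Eb(Z-\Eb Z)^2$, and $\Pr(Z=0)\to0$.

\emph{Part (b).} We prove (\ref{fact}) with $F=I_\A$ and boxes $R_i$ of volumes $|R_i|$. Membership in $\A$ depends only on the greatest common divisor of the coordinates. By M\"obius inversion, $F(N)=\sum_{\ell\mid N}\alpha_\ell$ for $N\neq0$, where $|\alpha_\ell|\leqslant\sigma_0(\ell)$, $\alpha_\ell=0$ for $\ell\leqslant M$, and $\sum\alpha_\ell\ell^{-K}=H^{-K}$.

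Truncate each of the $r$ sums at $L=M^{2Kr}$. If $g_i$ is the greatest common divisor of the coordinates of $N+h_i$, this changes $\prod F(N+h_i)$ by $O(\sum_ig_i^{1/2}I(g_i>L))$. The coordinates lie in $[1,2n]$, so $\Pr(g_i=d)\ll d^{-K}$ for every $d$. The total change in (\ref{fact}) is thus $O(H^{Kr}L^{-1/2})=o(1)$. Since $L=n^{o(1)}$, we may then replace $E$ by $\Eb$.

Let $\mathcal E_i(\ell)$ be the event that $\ell\mid N+h_i$ for some $h_i\in HR_i$. This $h_i$ is unique when $\ell>M$, as $H=o(M)$. We have to evaluate
\begin{equation}
\sum_{M<\ell_1,\ldots,\ell_r\leqslant L}\alpha_{\ell_1}\cdots\alpha_{\ell_r}\,\Pb\big(\mathcal E_1(\ell_1)\cap\cdots\cap\mathcal E_r(\ell_r),\ \mbox{the $h_i$ distinct}\big).\label{tuples}
\end{equation}
All divisor functions below are $M^{o(1)}$. Given $N$ modulo $Q$, and with $g=(\ell,Q)$, the conditional probability of $\mathcal E_i(\ell)$ is
\begin{equation}
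\prod_{k=1}^K\frac{H|R_{ik}|+O(g)}\ell,\label{cond}
\end{equation}
where the $R_{ik}$ are the sides of $R_i$. By (\ref{H}),
\begin{equation}
\sum_{\ell>M,\ g\mid\ell}\Big(\frac{H+g}\ell\Big)^K\ll\frac1g+\min\{1,(g/M)^{K-1}\}.\label{gsum}
\end{equation}
Summing over $g\mid Q$ shows that, for $Q\leqslant L^r$, the probabilities (\ref{cond}) have sum at most $M^{o(1)}$ over $\ell$.

Put $\eta=1/(10r)$, and call a tuple bad if $(\ell_i,\ell_j)>M^\eta$ for some $i\neq j$, say for $\{i,j\}=\{1,2\}$. Since $(\ell_1,\ell_2)$ divides $h_1-h_2\neq0$, the probability in (\ref{tuples}) vanishes unless $(\ell_1,\ell_2)\ll H$. Condition successively on $N$ modulo $\mathrm{lcm}(\ell_1,\ldots,\ell_{i-1})$. The sums over $\ell_r,\ldots,\ell_3$ are each at most $M^{o(1)}$. By (\ref{gsum}) the sum over $\ell_2$ is at most $M^{o(1)}(M^{-\eta}+H/M)$, and the sum over $\ell_1$ is at most $M^{o(1)}$. So bad tuples contribute $o(1)$.

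For the other tuples, $g\leqslant M^{1/10}$ at each step in (\ref{cond}), while $H\gg M^{1/2}$. Thus
\[
\Pb\Big(\bigcap_i\mathcal E_i(\ell_i)\Big)=(1+O(M^{-2/5}))\prod_i|R_i|(H/\ell_i)^K.
\]
A coincidence $h_i=h_j$ implies $\mathcal E_i(\mathrm{lcm}(\ell_i,\ell_j))$. Conditioning on this event first shows that coincidences make up a proportion $O((M^\eta/H)^K)$ of the last probability. As $\sum_{\ell\leqslant L}|\alpha_\ell|(H/\ell)^K\leqslant M^{o(1)}$, both relative errors contribute $o(1)$.

Finally, the bad tuples can be put back into the sum of $\prod_i\alpha_{\ell_i}|R_i|(H/\ell_i)^K$ at a cost $M^{-\eta+o(1)}$, because $\sum_{\ell>M,\,g\mid\ell}(H/\ell)^K\ll1/g$. Therefore (\ref{tuples}) equals
\[
\Big(H^K\sum_{\ell\leqslant L}\alpha_\ell\ell^{-K}\Big)^r\prod_i|R_i|+o(1)\ \to\ \prod_i|R_i|.
\]

\subs{A.7. Proof of Corollary 1}
We may take $X$ to be an integer, and in the first assertion we may assume that $\psi\Lambda(X)=o(X)$. Apply Theorem 1(a) with $K=1$, $n=2X$, $R=[1/2,1]$ and $M=\frac34\sqrt X$. For $x\in[X,2X]$, a divisor $m\in(M,2M]$ of $x+h$ satisfies $0.53\sqrt x\leqslant m\leqslant1.5\sqrt x$. So both $m$ and $(x+h)/m$ lie in $[\sqrt x/2,2\sqrt x]$ for large $X$. For the second assertion, (F1) shows that only $O(X/\Lambda(X))$ integers up to $16X$ have a divisor in $[\sqrt X/2,3\sqrt X]$. Each belongs to at most $\psi\Lambda(X)+1$ of the intervals.

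\subs{A.8. Proof of Theorem 2}
Put $N=(n-a_1,\ldots,n-a_K)$. Its law is within $o(1)$, in total variation, of a law considered in Theorem 1. The first segment of every candidate has length $o(n)$. So for $|h|\leqslant n\lambda^2$ and large $n$,
\[
a-h\in\G\quad\mbox{if and only if}\quad N+h\in\A.
\]
Note that $H\ll M=o(n\lambda^2)$. The second assertion of Theorem 1(a) gives the lower bound for every estimator with values in $\G$.

Let $\hat h=a-\hat a$, and let $h^*$ minimize $D(h)$ subject to $a-h\in\G$. The first assertion of Theorem 1(a) gives $h^*=O_p(H)$. By Lemmas 1--2, for every $\kappa>0$,
\[
D(\hat h)-\kappa|\hat h|\leqslant D(h^*)+\kappa|h^*|+O_p(1).
\]
Since $H\to\infty$, it follows that $\hat h=O_p(H)$ and $D(\hat h)=D(h^*)+o_p(H)$. In view of (\ref{H}), this proves (a).

In a Poisson process of unit intensity, the smallest and second smallest values of $D$ differ almost surely. By Theorem 1(b), with probability tending to one $h^*$ is unique and equals $\hat h$. Moreover $h^*/H$ converges in distribution to the point of the Poisson process that minimizes $D$. The density of this point at $u$ is the probability that the set $\{v:D(v)<D(u)\}$ contains no point, and this set has volume $(2D(u))^K/(K!\,\rho_1\cdots\rho_K)$. The density is even, and (b) follows.

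\subs{A.9. Proof of Theorem 3}
Put $H_0=nP^{-1-1/K}$, and write $\langle v\rangle$ for the largest distance from a coordinate of $v$ to the integers. By Dirichlet's theorem there is an integer $1\leqslant s\leqslant P$ with $\langle s\tau\rangle\leqslant P^{-1/K}$. Each given $s$ has this property with probability $O(1/P)$. So, for any $C>1$, we have $s>P/C$ with probability $1-O(1/C)$. In that case some multiple $p+1=js$ with $j\leqslant2C$ lies in $(P,2P]$, and $\langle(p+1)\tau\rangle\leqslant2CP^{-1/K}$.

Let $j_k$ be the integer nearest to $(p+1)(1-\tau_k)$. For large $n$ the points $n-j_km_p$ are distinct elements of $G_p$, and
\[
|n-j_km_p-a_k|\leqslant n\Big|1-\tau_k-\frac{j_k}{p+1}\Big|+j_k+1\leqslant2CH_0+2P+1.
\]
The right side is $o(n\lambda^2)$. Lemma 1 and (\ref{S}) now give $|\hat a-a|=O_p(H_0+P)$.

Each $a_k$ falls in a given residue class modulo $m_p$ with probability $O(P/n)$, and the $a_k$ are independent. If $P=O(n^{K/(2K+1)})$, then $P=O(H_0)$ and $H_0\to\infty$. For every fixed box $R'$ and large $n$, a union bound over $p$ then gives
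\[
\Pr\big(\G\mbox{ meets }a+H_0R'\big)\ll P\,(H_0P/n)^K|R'|=|R'|,
\]
with a constant free of $R'$. Thus $(\hat a-a)/H_0$ is tight and all its subsequential limits are absolutely continuous. This completes the proof of (a).

Under the condition of (b), $H_0+P=o(\sqrt n)$. The oracle property follows from (\ref{beta}) and the Lindeberg theorem, applied conditionally on $\tau$.

Under the condition of (c), $\sqrt n=o(H_0)$, and (\ref{beta}) becomes
\[
(a_{k+1}-a_k)(\hat\beta_k-\beta_k)/H_0=B_k\big((\hat a-a)/H_0\big)+o_p(1).
\]
The map $u\mapsto(B_0(u),\ldots,B_K(u))$ is continuous. On each orthant it is linear and not identically zero, as is seen by moving along the first axis. Its zero set therefore has Lebesgue measure zero. By the absolute continuity just proved, $\max_k\|B_k((\hat a-a)/H_0)\|\asymp_p1$. Since $H_0/n=P^{-1-1/K}$, this proves (c).

\sect{References}
\begin{description}
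\item Bai, J., and Perron, P. (1998). Estimating and Testing Linear Models with Multiple Structural Changes, \emph{Econometrica}, 66, 47--78.

\item Chan, T.H. (2014). Finding Almost Squares VI, arXiv:1412.8057.

\item Duke, W., Friedlander, J., and Iwaniec, H. (1997). Bilinear Forms with Kloosterman Fractions, \emph{Inventiones Mathematicae}, 128, 23--43.

\item Fan, J., and Li, R. (2001). Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties, \emph{Journal of the American Statistical Association}, 96, 1348--1360.

\item Ford, K. (2008a). The Distribution of Integers with a Divisor in a Given Interval, \emph{Annals of Mathematics}, 168, 367--433.

\item Ford, K. (2008b). Integers with a Divisor in $(y,2y]$, in \emph{Anatomy of Integers}, CRM Proceedings and Lecture Notes 46, American Mathematical Society; arXiv:math/0607473.

\item Friedlander, J., and Iwaniec, H. (2010). \emph{Opera de Cribro}, American Mathematical Society.

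\item Gallagher, P.X. (1976). On the Distribution of Primes in Short Intervals, \emph{Mathematika}, 23, 4--9.

\item Goudout, \'E. (2017). Lois locales de la fonction $\omega$ dans presque tous les petits intervalles, \emph{Proceedings of the London Mathematical Society}, 115, 599--637.

\item Jin, B., Shi, X., and Wu, Y. (2013). A Novel and Fast Methodology for Simultaneous Multiple Structural Break Estimation and Variable Selection for Nonstationary Time Series Models, \emph{Statistics and Computing}, 23, 221--231.

\item Jin, B., Wu, Y., and Shi, X. (2016). Consistent Two-Stage Multiple Change-Point Detection in Linear Models, \emph{Canadian Journal of Statistics}, 44, 161--179.

\item Li, J., and Jin, B. (2018). Multi-Threshold Accelerated Failure Time Model, \emph{The Annals of Statistics}, 46, 2657--2682.

\item Li, W., Wang, D., and Rinaldo, A. (2023). Divide and Conquer Dynamic Programming: An Almost Linear Time Change Point Detection Methodology in High Dimensions, \emph{Proceedings of the 40th International Conference on Machine Learning}.

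\item Martineau, S. (2022). On Coprime Percolation, the Visibility Graphon, and the Local Limit of the GCD Profile, \emph{Electronic Communications in Probability}, 27; arXiv:1804.06486.

\item Matom\"aki, K. (2022). Almost Primes in Almost All Very Short Intervals, \emph{Journal of the London Mathematical Society}, 106; arXiv:2012.11565.

\item Matom\"aki, K., and Radziwi\l\l, M. (2020). Multiplicative Functions in Short Intervals II, arXiv:2007.04290.

\item Montgomery, H.L., and Vaughan, R.C. (1986). On the Distribution of Reduced Residues, \emph{Annals of Mathematics}, 123, 311--333.

\item Safikhani, A., Bai, Y., and Michailidis, G. (2022). Fast and Scalable Algorithm for Detection of Structural Breaks in Big VAR Models, \emph{Journal of Computational and Graphical Statistics}, 31, 176--189.

\item Shi, X., Wu, Y., and Jin, B. (2011). A Novel Approach for Fast Detection of Multiple Change Points in Linear Models, arXiv:1101.4185.

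\item Zhang, C.-H. (2010). Nearly Unbiased Variable Selection Under Minimax Concave Penalty, \emph{The Annals of Statistics}, 38, 894--942.
\end{description}
\end{document}
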